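\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\C{{\mathcal C}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Storage Limits of Stochastic ADMM:\\ Polynomial Lower Bounds with Random Access to the Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic ADMM methods are designed to read few training samples while using little storage. Known lower bounds do not say how far this can go for linear models, because they either hide the samples behind an oracle or restrict the order of reading. In this paper, we prove lower bounds for algorithms that read whole samples exactly, in any adaptive order, and compute without restriction. The regularizer is accessed through its proximal step, as in ADMM. For multi-response least squares with $n$ samples and $2n$ features, $S$ bits of storage and $n\le T\le n^{1+c}$ reads leave an error of at least $2^{-O(1+S/n^2)}nLD^2/(T^2\log^2 n)$, even after exponentially many proximal steps. Here $L$ is the smoothness constant and $D$ is the radius of the domain. Hence, a polynomial improvement over accelerated variance reduction requires storage proportional to the whole training set. For scalar labels and a limited number of proximal steps, we obtain the tight bound of $\Omega(\sqrt{n\kappa}\log(1/\varepsilon))$ reads at condition number $\kappa$.
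\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADMM)~\cite{boyd} handles regularized risk minimization in the form
\begin{align}\label{eq:admm}
\min_{x,y}~ f(x)+g(y)\quad \text{s.t.}\quad Ax+By=c,\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{align}
where $f_i$ is the loss on the $i$th sample and $g$ is convex. A stochastic method for~(\ref{eq:admm}) pays two costs: the number of samples it reads, and the storage it keeps between reads.

Early stochastic ADMM~\cite{ouyang} needs little storage but converges slowly. SA-ADMM~\cite{zhong} is faster, at the price of one stored gradient per sample. Zhao, Li and Zhou~\cite{zhao} asked for a method that scales in both costs and proposed SCAS-ADMM, which was followed by SVRG-ADMM~\cite{zheng}. For the constraint $x=y$, accelerated variance reduction~\cite{katyusha,varag,vrada} now reaches error $\epsilon$ with $O(n\log\log n+\sqrt{nLD^2/\epsilon})$ reads while storing a constant number of vectors. It remains to ask whether a method with small storage can be faster still.

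Oracle lower bounds~\cite{ws,lanzhou} do not answer this for linear models, where a read reveals the entire function $f_i$. An algorithm that stores the training set needs only one pass, so a lower bound must depend on storage. Such bounds are known for a single pass~\cite{dks}, for streams of fresh samples~\cite{ssv,openai}, and for black-box nonsmooth or feasibility problems~\cite{mssv,mns,yb}. None of them lets the algorithm return to explicit samples of its choice, as variance-reduced methods do. Sharan, Sidford and Valiant~\cite[Section 1.1]{ssv} posed this random-access setting as an open direction for regression, and asked for any nontrivial gap between bounded and unbounded memory. The general techniques for random access~\cite{bssv} give at most logarithmically many reads per input item when the output fits in memory.

In this paper, we prove a polynomial gap for problem~(\ref{eq:admm}) with the square loss. The main contributions are as follows:
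\begin{itemize}
\item On general convex problems with several responses, the accelerated rate is optimal up to a logarithmic factor in the number of reads, among all algorithms that store $O(1)$ bits per entry of the training set. This holds for polynomially many passes. It allows adaptive reads, arbitrary preprocessing, a writable disk, and exponentially many proximal steps.
\item We determine the effect of additional storage: each further bit per entry gains at most a constant factor. A polynomial gain needs $\Omega(\log n)$ bits per entry, and $O(\log n)$ bits per entry reduce the cost to one pass.
\item On strongly convex problems with scalar labels, we prove a bound with no logarithmic loss for methods that take at most $n^{1-\theta}$ proximal steps, for any fixed $\theta>0$.
\end{itemize}
Both theorems use the fact that $g$ is accessed through its proximal step. The question of~\cite{ssv} for regression without a regularizer remains open.

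\section{Background}
\subsection{Convex and Smooth Losses}
A sample consists of features $a_i\in\R^d$ and labels $b_i\in\R^q$. The parameter $x\in\R^{d\times q}$ has $p=dq$ entries, and
\[
f_i(x)=\tfrac12\|x^Ta_i-b_i\|^2 .
\]
Ordinary least squares has $q=1$. Larger $q$ gives multi-response regression, the setting in which graph-guided fused lasso was introduced~\cite{kim}. Parameters carry the Euclidean (Frobenius) norm. If $\|a_i\|^2\le L$, then $f_i$ is convex and $L$-smooth. If $f$ is $\mu$-strongly convex on the domain of $g$, we call $\kappa=L/\mu$ the condition number.

\subsection{ADMM with Bounded Storage}
For lower bounds it suffices to take the constraint $x=y$. We write $P=f+g$, with minimizer $x_*$. With multiplier $\beta$ and penalty $\rho$, ADMM uses $g$ only in the \emph{$y$-update}
\[
y=\arg\min_{y'}\ g(y')+\tfrac\rho2\|y'-z\|^2,\qquad z=x+\beta/\rho .
\]
Our regularizers are indicators of closed convex sets, so this update is the projection $\Pi(z)$.

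An \emph{algorithm with storage $S$} keeps a state of $S$ bits between steps. It may consult a step counter and a read-only random string for free. It may also have a disk divided into pages of $n$ bits. The initial state and the initial disk are arbitrary functions of the training set. In each step the algorithm chooses one action:
\begin{itemize}
\item read any sample $(a_i,b_i)$ exactly, or read any page;
\item write a page;
\item call the $y$-update at any point and receive the exact answer;
\item stop and output a point $\hat x$.
\end{itemize}
The next state is an arbitrary measurable function of the current state and the answer. Throughout, $T$ bounds the number of \emph{reads} in every run, so $T/n$ is the number of effective passes.

This model contains finite-precision versions of stochastic ADMM, variance-reduced, dual coordinate, quasi-Newton and sketching methods, with any sampling rule. The state may hold many samples at once.

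\section{Storage Limits of Stochastic ADMM}
Both constructions use the same training set. Let $U$ be a uniformly random $n\times n$ orthogonal matrix, let $e_i$ be the $i$th coordinate vector, and set
\begin{align}\label{eq:data}
a_i=\frac1{\sqrt2}\begin{pmatrix}U^Te_i\\-e_i\end{pmatrix},\qquad b_i=0 .
\end{align}
Then $d=2n$ and $L=1$, and reading a sample means reading a row of $U$. If $\xi$ and $\zeta$ are the upper and lower halves of $x$, then $f(x)=\frac1{4n}\|U\xi-\zeta\|^2$. The proofs are given in the Appendix.

\subsection{General Convex Problems}
\subsubsection{Construction}
Split the columns of $x$ into $\ell$ groups of $r$ columns, and constrain any remaining columns to zero. Write $\xi_j,\zeta_j$ for the two halves of group $j$, viewed as vectors of length $m=nr$. Let $\bar U=I_r\otimes U$. We fix orthogonal maps $\Gamma_1,\dots,\Gamma_{\ell-1}$ of $\R^m$, known to the algorithm, and impose
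\begin{align}\label{eq:sub}
\xi_{j+1}=\Gamma_j\zeta_j\qquad(j<\ell).
\end{align}
Put $W_U=\bar U\Gamma_{\ell-1}\bar U\cdots\Gamma_1\bar U$. For a point satisfying~(\ref{eq:sub}),
\begin{align}\label{eq:link}
\|W_U\xi_1-\zeta_\ell\|\le\sum_{j=1}^\ell\|\bar U\xi_j-\zeta_j\|\le\sqrt{4n\ell f(x)} .
\end{align}
Draw independent uniform unit vectors $u_1,\dots,u_K\in\R^m$. Let $v_k$ be a nearest point to $W_Uu_k$ in a fixed $\gamma$-net of the sphere. For small $\omega,\gamma>0$ define
\[
\C_k=\big\{x:\ (\ref{eq:sub})\text{ holds},\ \|x\|\le1,\ \ip{u_1}{\xi_1}\ge\omega,\
\ip{u_{j+1}}{\xi_1}\ge\ip{v_j}{\zeta_\ell}-3\gamma\ \text{ for } j<k\big\}.
\]
The regularizer is the indicator of $\C_K$.

The projection reveals $u_{k+1}$ only after the algorithm finds a vector correlated with $W_Uu_k$. Since $u_k$ is new when it is revealed, the algorithm must go back to the data each time. Hidden chains of this kind go back to Nemirovski~\cite{nem}. Pairing fresh randomness with an object too large to store appears in memory-bound functions~\cite{dgn} and in the oracle bounds of~\cite{mssv}.

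The obstacle here is that the chain needs a very small threshold $\gamma$, while a few rows of $U$ already give a weak correlation with $\bar Uu$. We remove it by choosing the $\Gamma_j$ so that correlations between matrices are raised to the $\ell$th power. Then $U\mapsto W_U$ is a list-decodable code, and predicting $W_Uu$ even weakly nearly identifies $U$. The responses give $u_k$ far more entropy than the addresses of $n/2$ reads. This lets us handle adaptive reads by counting, as in the richness method~\cite{mnsw}.

\subsubsection{Convergence Analysis}
\begin{theorem}\label{thm:general}
There are absolute constants $c,C>0$ with the following property. Fix $0<\theta\le1/2$, let $n$ be sufficiently large, and put $q=\lfloor n^\theta\rfloor$. Consider an algorithm with storage $S\le cn^2\log_2q$ and at most $2^{q^{1/4}}$ pages. Assume it takes at most $2^n$ steps, of which at most $T$ are reads, where $n\le T\le nq^{1/20}$.

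For any $L,D>0$ there is a problem with $n$ samples, $2n$ features, $q$ responses and $\|a_i\|^2=L$, in which $g$ is the indicator of a closed convex subset of $\{\|x\|\le D\}$, such that with probability at least $0.9$,
\begin{align}\label{eq:main}
P(\Pi(\hat x))-P(x_*)\ \ge\ 2^{-C(1+S/n^2)}\,\frac{nLD^2}{T^2\log^2n}.
\end{align}
\end{theorem}

The theorem also covers ADMM outputs $(\hat x,\hat y)$ under the error measure of~\cite{zhao}. On these instances convexity gives $f(\hat x)+g(\hat y)+LD\|\hat x-\hat y\|\ge P(\hat y)$.

For example, take the target error $\epsilon=LD^2n^{-1-\theta/10}$. The parameter has only $p\le2n^{1+\theta}$ entries, and we have:
\begin{itemize}
\item With $O(p)$ stored numbers, $O(n^{\theta/20})$ effective passes suffice~\cite{vrada}.
\item With $o(n^2\log n)$ bits, $n^{\theta/20-o(1)}$ effective passes are necessary.
\item With $O(n^2\log n)$ bits, the algorithm can keep the rounded training set, and one pass suffices.
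\end{itemize}

\subsection{Strongly Convex Problems}
SCAS-ADMM performs one $y$-update per outer iteration. For methods with comparably few $y$-updates, scalar labels suffice and the logarithmic loss disappears.

\subsubsection{Construction}
Take $q=1$ in~(\ref{eq:data}). Let $V$ be an independent uniformly random orthogonal matrix, let $K\ge2$ be an integer, and put $\sigma=1-1/K$. The regularizer is the indicator of the affine space
\[
\{(\xi,\zeta):\ \xi=e_1+\sigma V\zeta\}.
\]
Along a direction $(\sigma Vw,w)$, the second derivative of $f$ is $\frac1{2n}\|(I-\sigma UV)w\|^2\ge\|w\|^2/(2nK^2)$. Thus we may take $\kappa=4nK^2$. The solution is
\[
\xi_*=\sum_{k\ge0}\sigma^k(VU)^ke_1,\qquad \zeta_*=U\xi_* .
\]

\subsubsection{Convergence Analysis}
\begin{theorem}\label{thm:strong}
There are absolute constants $c,K_0>0$ with the following property. Fix $0<\theta<1$ and let $n$ be sufficiently large. Let $K_0\le K\le n^{\theta/40}$, $\kappa=4nK^2$ and $n^{-\theta/40}\le\varepsilon\le1/100$. Consider an algorithm with storage $S\le n^2$ and no disk. Assume it makes at most $n^{1-\theta}$ $y$-updates, at points from a fixed set of size at most $2^{n^{1+\theta}}$. If
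\[
T\le c\sqrt{n\kappa}\,\ln(1/\varepsilon),
\]
then for some $U,V$ it has $\|\hat x-x_*\|>\varepsilon\|x_*\|$ with probability at least $0.9$.
\end{theorem}

The assumption on the points permits $n^\theta/2$ bits per coordinate. The bound has the order attained by accelerated variance reduction~\cite{katyusha,varag}. On these instances, accelerated projected gradient attains it within the budget of $y$-updates.

\subsection{Comparison to Related Methods}
Table~\ref{tab} compares the lower bounds by what a read reveals, by the order of the reads, and by storage. To our knowledge, Theorems~\ref{thm:general} and~\ref{thm:strong} are the first to force polynomially many effective passes when the samples are explicit and their order is unrestricted.

\begin{table}[htb]
\caption{Comparison to related lower bounds}\label{tab}
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
Result & A read reveals & Order & Storage (bits) & Reads needed\\\hline\hline
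\cite{ws} & gradient and prox of $f_i$ & adaptive & any & $\Omega(\sqrt{nLD^2/\epsilon})$\\\hline
\cite{dks} & whole sample & one pass & $o(d^2)$ & more than one pass\\\hline
\cite{ssv} & whole sample & fresh samples & $d^2/4$ & $\Omega(d\log\log(1/\varepsilon))$\\\hline
\cite{openai} & whole sample & fresh samples & $O(d^2)$ & $\Omega(d\log(1/\varepsilon))$\\\hline
Theorem~\ref{thm:general} & whole sample & adaptive & $O(nd)$ & $\Omega(\sqrt{nLD^2/\epsilon}/\log n)$\\\hline
Theorem~\ref{thm:strong} & whole sample & adaptive & $nd/2$ & $\Omega(\sqrt{n\kappa}\log(1/\varepsilon))$\\\hline
\end{tabular}
\end{table}

The exponential dependence on $S/n^2$ in~(\ref{eq:main}) is matched, up to the constant in the exponent, by the gradient sliding idea of~\cite{kovalev}. In this comparison we treat arithmetic on $O(p)$ working numbers as exact, and likewise the solution of strongly convex subproblems that involve no samples.

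For $S\ge d^2$, the trace-norm unit ball of $d\times d$ matrices is covered by $2^S$ operator-norm balls of radius $O(2^{-S/d^2}/d)$~\cite{hpv}. Hence the initial state can name a positive semidefinite $\tilde H$ within $\delta=O(2^{-S/4n^2}L/n)$ of $\frac1n\sum_i a_ia_i^T$. Put $f_0=f-\frac12\ip{x}{\tilde Hx}$ and $\lambda=1/(2\delta)$. Given $x$, let $y$ minimize
\[
\ip{\nabla f_0(x)}{y}+\tfrac12\ip{y}{\tilde Hy}+g(y)+\tfrac1{2\lambda}\|y-x\|^2 .
\]
Then $w=\nabla f_0(y)-\nabla f_0(x)-(y-x)/\lambda$ lies in $\partial P(y)$, and $\|\lambda w+y-x\|\le\frac12\|y-x\|$. With $k$ such steps, the method of Monteiro and Svaiter~\cite{ms} has error at most $2D^2/(\lambda k^2)$. Each step costs two passes, so the error after $T\ge2n$ reads is $O(2^{-S/4n^2}nLD^2/T^2)$.

\section{Conclusion}
We have shown that a free choice of which sample to read does not let a low-storage method improve substantially on accelerated variance reduction. In the worst case, a polynomial improvement requires storage of the order of the training set itself. The results are asymptotic, we have not optimized their constants or parameter ranges, and the instances have as many features as samples up to a factor of two. It remains open to combine scalar labels with unrestricted $y$-updates, and to remove the regularizer.

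\appendix
\section{Notations for Proof}
For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Asymptotic notation refers to $n\to\infty$ with $\theta$ fixed, uniformly over algorithms and admissible parameters.

We fix the random string, and show that every deterministic algorithm fails on the random instance with probability $1-o(1)$. Averaging then gives a fixed hard instance for a randomized algorithm. By stopping the algorithm if necessary, we assume that it respects its budgets on every sequence of answers.

Given an integer $h$, we divide a run into \emph{phases}. Phase 1 begins at the start. Phase $k>1$ begins just before read number $(k-1)h+1$. Each phase contains at most $h$ reads.

We use two standard facts~\cite{ver,meckes}.
\begin{itemize}
\item[(F1)] For $0<s\le1$, any subset of the unit ball of a $k$-dimensional normed space contains an $s$-net with at most $(3/s)^k$ points.
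\item[(F2)] A uniform unit vector $u\in\R^k$ satisfies $\E e^{\ip wu}\le e^{\|w\|^2/2k}$. A $\Lambda$-Lipschitz function of $u$ deviates from its mean by more than $t$ with probability at most $2e^{-c_0kt^2/\Lambda^2}$, where $c_0>0$ is absolute. The same holds for a function of any number of independent uniform matrices in $SO(k)$, $k\ge3$, in the joint Frobenius metric. For a standard Gaussian vector, the bound is $2e^{-t^2/2\Lambda^2}$ and the variance is at most $\Lambda^2$.
\end{itemize}

\section{Lemmas for the Proof of Theorem~\ref{thm:general}}
By scaling, we take $L=D=1$. Set $c=1/2500$ and
\begin{gather*}
h=\lfloor n/2\rfloor,\qquad K=\lceil T/h\rceil\le 4T/n,\qquad \eta=\tfrac1{80}\,2^{-100(2+S/n^2)},\\
\ell=\lceil\eta^{-1}\ln q\rceil,\qquad r=\lfloor q/\ell\rfloor,\qquad \omega=\frac1{4\sqrt{\ell K}},\qquad\gamma=\frac{\omega}{8K}.
\end{gather*}
The assumptions give $2^{100S/n^2}\le q^{1/25}$ and $K\le4q^{1/20}$. Hence, for large $n$,
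\begin{align}\label{eq:par}
\ell\le q^{1/20},\qquad\gamma^{-2}=1024\,\ell K^3=O(q^{1/5}),\qquad\gamma^4m=\Omega(nq^{0.55}).
\end{align}

The first lemma says that half of the rows leave $U$ far from determined. We use it for both theorems.

\begin{lemma}\label{lem:ball}
Fix the values of at most $n/2$ rows of $U$, any matrix $U'$, and $0<s\le1/160$. For large $n$, the conditional probability of $\|U-U'\|_F^2\le2sn$ is at most $(80s)^{n^2/100}$.
\end{lemma}
\begin{proof}
Expose $k=\lfloor n/4\rfloor$ further rows one at a time. Each is uniform on the unit sphere of a subspace of dimension at least $n/4+1$. If $\|U-U'\|_F^2\le2sn$, then at least $k/2$ of these rows are within squared distance $4sn/k\le20s$ of the corresponding rows of $U'$. Each such requirement confines a row to a cap of chordal radius $\sqrt{80s}$. A cap of chordal radius $t\le1$ in $\R^N$ has measure at most $t^{N-1}$. The probability is therefore at most $2^k(80s)^{nk/16}\le(80s)^{n^2/100}$.
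\end{proof}

\begin{lemma}\label{lem:mix}
The maps $\Gamma_j$ can be chosen so that, for all orthogonal $U,U'$,
\begin{align}\label{eq:mix}
\left|\frac1m\tr(W_U^TW_{U'})-\Big(\frac1n\tr(U^TU')\Big)^{\ell}\right|\le\frac{\gamma^2}8 .
\end{align}
\end{lemma}
\begin{proof}
Draw the $\Gamma_j$ independently and uniformly from $SO(m)$. For any fixed $M$ we have $\E\,\Gamma_j^TM\Gamma_j=(\tr M/m)I$. Applying this for $j=\ell-1,\dots,1$ shows that the second term in~(\ref{eq:mix}) is the expectation of the first.

The first term is $2\sqrt{\ell/m}$-Lipschitz in $(\Gamma_1,\dots,\Gamma_{\ell-1})$. By (F2), for fixed $U,U'$ it deviates by more than $\gamma^2/16$ with probability at most $\exp(-\Omega(m^2\gamma^4/\ell))\le\exp(-n^2q)$.

Take a $\gamma^2/(64\ell)$-net of the orthogonal group in operator norm. By (F1) it has $\exp(O(n^2\log q))$ points, so some choice of the $\Gamma_j$ has deviation at most $\gamma^2/16$ on all pairs of net points. Both terms in~(\ref{eq:mix}) are $\ell$-Lipschitz in each of $U$ and $U'$. Passing to arbitrary pairs adds at most $\gamma^2/16$.
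\end{proof}

We fix such maps. Let $z$ be a measurable map from the unit sphere of $\R^m$ to the unit ball. We say that $z$ \emph{predicts} an orthogonal matrix $U'$ if
\[
\Pr_u\big(\ip{z(u)}{W_{U'}u}>\gamma\big)\ge e^{-n\sqrt q}.
\]
The next lemma adapts the argument of the Johnson bound in coding theory.

\begin{lemma}\label{lem:list}
Let $N=\lceil e^{2n\sqrt q}\rceil$. The matrices predicted by any one map $z$ are covered by $2N$ Frobenius balls of radius $\sqrt{2\eta n}$.
\end{lemma}
\begin{proof}
Call $U',U''$ \emph{far} if $|\tr(U'^TU'')|\le(1-\eta)n$. Since $(1-\eta)^\ell\le1/q\le\gamma^2/8$, Lemma~\ref{lem:mix} gives $\frac1m\tr(W_{U'}^TW_{U''})\le\gamma^2/4$ for such a pair. This normalized trace is the mean of the $2$-Lipschitz function $u\mapsto\ip{W_{U'}u}{W_{U''}u}$. By (F2), the function exceeds $\gamma^2/2$ with probability $e^{-\Omega(\gamma^4m)}$.

Suppose $z$ predicts pairwise far matrices $U_1,\dots,U_N$. Let $k(u)$ count the indices $i$ with $\ip{z(u)}{W_{U_i}u}>\gamma$. If all pairwise inner products of the vectors $W_{U_i}u$ are at most $\gamma^2/2$, then summing over these indices gives
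\[
k(u)^2\gamma^2\le\Big\|\sum_iW_{U_i}u\Big\|^2\le k(u)+k(u)^2\gamma^2/2 .
\]
In that case $k(u)\le2/\gamma^2$. Taking expectations,
\[
Ne^{-n\sqrt q}\le\E k(u)\le2/\gamma^2+N^3e^{-\Omega(\gamma^4m)},
\]
which contradicts~(\ref{eq:par}). So a maximal pairwise far family of predicted matrices has fewer than $N$ members. Every predicted matrix is within Frobenius distance $\sqrt{2\eta n}$ of a member or its negative.
\end{proof}

Append to the algorithm a final $y$-update at $\hat x$. In the \emph{auxiliary run}, each $y$-update in phase $k$ is answered by projection onto $\C_k$, or by $0$ if $\C_k$ is empty. The auxiliary run through phase $k$ is a function of $U,u_1,\dots,u_k$.

\begin{lemma}\label{lem:phase}
With probability $1-o(1)$, for every $k$, every answer in phase $k$ of the auxiliary run satisfies
\begin{align}\label{eq:safe}
\ip{W_Uu_j}{\zeta_\ell}\le\gamma\quad(k\le j\le K),\qquad\ip{u_j}{\xi_1}\ge-\gamma\quad(k<j\le K).
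\end{align}
\end{lemma}
\begin{proof}
For $j>k$, the vector $u_j$ is independent of $U$ and of the run through phase $k$. Answers have norm at most $1$, so each inequality fails with probability at most $e^{-\gamma^2m/2}$. There are at most $2K^2(2^n+1)$ such events, and their total probability is $o(1)$ by~(\ref{eq:par}).

It remains to treat $j=k$. Condition on $u_1,\dots,u_{k-1}$, which leaves $U$ uniform. A \emph{record} consists of:
\begin{enumerate}
\item a state and a value of the step counter;
\item net points $v_1,\dots,v_{k-1}$;
\item a set $I$ of at most $h$ addresses of samples or pages;
\item contents for the pages in $I$;
\item a step number.
\end{enumerate}
Item 2 has at most $(3/\gamma)^{mK}=2^{o(n^2)}$ choices. Items 3 and 5 together have $2^{O(nq^{1/4})}$ choices, and item 4 has at most $2^{n^2/2}$. Hence there are at most $2^{S+n^2}$ records.

A record, together with the rows of $U$ addressed in $I$, defines a map $z$ as follows. Given $u$, form $\C_k$ from $u_1,\dots,u_{k-1}$, the recorded $v_j$, and $u_k=u$. Run the algorithm from the recorded state with the recorded page contents, applying its writes as they occur and answering $y$-updates with $\C_k$. Let $z(u)$ be the block $\zeta_\ell$ of the answer at the recorded step. Set $z(u)=0$ if there is no such answer, or if the algorithm reads outside $I$ before that step.

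For a fixed record, $z$ depends on $U$ only through a fixed set of at most $n/2$ rows. Condition on those rows and apply Lemmas~\ref{lem:list} and~\ref{lem:ball}. The probability that $z$ predicts the true $U$ is at most
\[
2N(80\eta)^{n^2/100}=2N\,2^{-S-2n^2}.
\]
So, except with probability $2N2^{-n^2}$, no record gives a map that predicts $U$. Fix such a $U$.

The state, counter and disk at the start of phase $k$ are now determined, as are $v_1,\dots,v_{k-1}$, while $u_k$ is still uniform. Consider the records that agree with these values, taking the page contents from the start of the phase. They differ only in the choice of $I$ and the step number, so there are $2^{O(nq^{1/4})}$ of them. For every answer in phase $k$, the block $\zeta_\ell$ equals $z(u_k)$ for one of these records. Therefore the inequality with $j=k$ fails with probability at most $2^{O(nq^{1/4})}e^{-n\sqrt q}$. A union bound over $k$ finishes the proof.
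\end{proof}

\section{Proof of Theorem~\ref{thm:general}}
\begin{proof}
By (F2) and Lemma~\ref{lem:phase}, with probability $1-o(1)$ we have~(\ref{eq:safe}), and also $|\ip{u_j}{u_k}|\le\gamma/K$ for all $j\ne k$. Assume both. Then $u=\sum_ku_k$ has $\|u\|^2\le2K$.

\emph{The optimal value is zero.} Set $\xi_1=2\omega u$, and define the other blocks by $\zeta_j=\bar U\xi_j$ and~(\ref{eq:sub}). This point has $f=0$ and squared norm at most $16\ell K\omega^2=1$. Moreover, $|\ip{u_k}{\xi_1}-2\omega|\le2\omega\gamma\le\gamma/2$ for every $k$. Hence $\ip{u_1}{\xi_1}\ge\omega$, and
\[
\ip{v_k}{\zeta_\ell}\le\ip{u_k}{\xi_1}+\gamma\le\ip{u_{k+1}}{\xi_1}+2\gamma\qquad(k<K).
\]
So the point lies in $\C_K$, and $P(x_*)=0$.

\emph{The auxiliary run is the true run.} An auxiliary answer in phase $k$ lies in $\C_k$. For $k\le j<K$, (\ref{eq:safe}) gives $\ip{v_j}{\zeta_\ell}\le2\gamma$ and $\ip{u_{j+1}}{\xi_1}\ge-\gamma$. The answer thus lies in $\C_K\subseteq\C_k$, so it is also the projection onto $\C_K$. By induction on the steps, the two runs coincide.

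\emph{The output has large loss.} Let $x=\Pi(\hat x)$ be the final answer, and put $s_k=\ip{u_k}{\xi_1}$ and $t_k=\ip{W_Uu_k}{\zeta_\ell}$. Feasibility gives $s_1\ge\omega$ and $s_{k+1}\ge t_k-4\gamma$. By~(\ref{eq:safe}), $t_K\le\gamma$. Using~(\ref{eq:link}),
\[
\frac\omega2=\omega-4K\gamma\le\sum_{k=1}^K(s_k-t_k)=\ip{W_Uu}{W_U\xi_1-\zeta_\ell}\le\sqrt{2K}\sqrt{4n\ell f(x)} .
\]
Therefore
\[
f(x)\ge\frac{1}{512\,n\ell^2K^2}\ge\frac{n}{8192\,\ell^2T^2}.
\]
Substituting the value of $\ell$ gives~(\ref{eq:main}).
\end{proof}

\section{Lemmas for the Proof of Theorem~\ref{thm:strong}}
Fix the absolute constants $\lambda=2^{-400}/40$ and $\tau=\lambda/324$. Choose $0<\alpha\le1/2$ so small that at most $e^{\lambda n/200}$ subsets of $\{1,\dots,n\}$ have size at most $\alpha n$. We use phases with $h=\lfloor\alpha n\rfloor$. There are at most $R=\lfloor T/h\rfloor+1$ phases.

The projection of $(z_1,z_2)$ onto the affine space has
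\[
\zeta=\frac{z_2+\sigma V^T(z_1-e_1)}{1+\sigma^2},\qquad \xi=e_1+\sigma V\zeta .
\]
It is determined by the two products $Vz_2$ and $V^T(z_1-e_1)$. We add the product $V^Te_1$ at the start of the run and $V^T\hat\xi$ at its end, where $\hat x=(\hat\xi,\hat\zeta)$.

As is usual for matrix-vector lower bounds~\cite{ser}, we orthogonalize the queries and skip those whose answers are already determined. This gives orthonormal sequences $(\phi_j)$ and $(\psi_j)$ with $V\phi_j=\psi_j$, of length at most $J=\lceil3n^{1-\theta}\rceil$.
\begin{itemize}
\item At a \emph{forward} index, $\phi_j$ is determined by the past. Given the past and $U$, the vector $\psi_j$ is uniform on the unit sphere orthogonal to $\psi_1,\dots,\psi_{j-1}$.
\item At a \emph{backward} index, the roles of $\phi$ and $\psi$ are exchanged.
\end{itemize}
A \emph{group} is the set of indices with a given phase and direction. Each group has its own sequence of independent standard Gaussian \emph{seeds}. We generate each uniform vector by projecting the next seed of its group and normalizing. After the run, we complete $V$ by an independent uniform isometry between the remaining subspaces. This produces the correct joint law of $U$, $V$ and the run.

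Let $\Phi,\Psi$ have columns $\phi_j,\psi_j$, and put $M=\Phi^TU\Psi$, so that $\|M\|\le1$. Define an order $\prec$ by listing the backward indices from latest to earliest, and then the forward indices from earliest to latest. Each group is an interval in this order. Let $M_-$ keep the entries $M_{ij}$ with $i\preceq j$ and be zero elsewhere.

\begin{lemma}\label{lem:tri}
With probability $1-o(1)$, we have $\|M_-\|=O(n^{-\theta/2})$.
\end{lemma}
\begin{proof}
Pad $M_-$ with zeros to size $J\times J$, indexed in time order, and fix unit vectors $s,t\in\R^J$. The definition of $\prec$ gives
\[
s^TM_-t=\sum_{j\text{ forward}}t_j\Big\langle U^T\sum_{i\le j}s_i\phi_i,\ \psi_j\Big\rangle+\sum_{i\text{ backward}}s_i\Big\langle\phi_i,\ U\sum_{j\le i}t_j\psi_j\Big\rangle .
\]
Each inner product pairs a newly drawn vector with a previously determined vector of norm at most $1$. Applying (F2) conditionally in time order gives $\E\exp(a\,s^TM_-t)\le\exp(a^2/(n-J))$ for all real $a$. A union bound over two $1/4$-nets, with at most $12^{2J}$ pairs, gives $\|M_-\|=O(\sqrt{J/n})$ with probability at least $1-e^{-J}$.
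\end{proof}

The storage bound enters only in the next lemma.

\begin{lemma}\label{lem:diag}
With probability $1-o(1)$, the principal submatrix of $M$ on every group has norm at most $1-\tau$.
\end{lemma}
\begin{proof}
Fix a phase and condition on the seeds of the earlier phases. Suppose a group in this phase violates the claim. Then there are unit coefficient vectors $s,t$ on the group such that $\phi=\sum_is_i\phi_i$ and $\psi=\sum_jt_j\psi_j$ satisfy $\|U\psi-\phi\|\le\sqrt{2\tau}$. After moving $s,t$ to a fixed $\sqrt\tau$-net of the sphere, we have
\begin{align}\label{eq:wit}
\|U\psi-\phi\|\le4\sqrt\tau .
\end{align}

A \emph{record} now has two parts. The first is a starting state and counter, with the points and phase numbers of all earlier $y$-updates. The second is a set $I$ of at most $h$ samples, a direction, a group size, and net vectors $s,t$ of that size. The first part has at most $2^{2n^2+o(n^2)}$ choices. The second has at most $e^{\lambda n/200+o(n)}$.

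A record and the earlier seeds determine all earlier $\phi_j,\psi_j$. With the rows in $I$ and the seeds of the current phase, we can then replay the phase and compute $(\phi,\psi)$. The replay is void if it reads outside $I$ or if the group has a different size. For an orthogonal $U'$, let $E(U')$ be the event that the replay is not void and $\|U'\psi-\phi\|\le4\sqrt\tau$. Say that the record and rows \emph{predict} $U'$ if $\Pr(E(U'))\ge e^{-\lambda n/100}$, the probability being over the current seeds.

We claim that for orthogonal $U',U''$,
\begin{align}\label{eq:pair}
\|U'-U''\|_F^2>\lambda n\quad\Longrightarrow\quad\Pr\big(E(U')\cap E(U'')\big)\le e^{-\lambda n/40}.
\end{align}
Put $\Delta=U'-U''$. On the intersection, both $\|\Delta\psi\|$ and $\|\Delta^T\phi\|$ are at most $8\sqrt\tau$. We treat a forward group. A backward group is treated in the same way with $\Delta^T$ and $\phi$.

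Let $z_j$ be the seeds of the group, so that $z=\sum_jt_jz_j$ is standard Gaussian. Write $z_j=r_j\psi_j+y_j$, where $y_j$ lies in the span of the $k_j\le J$ earlier vectors $\psi_i$. The replay depends on $z_j$ only through $\psi_j$. Hence, given the replay, the $r_j$ and $y_j$ are independent, $r_j^2$ is chi-squared with $n-k_j$ degrees of freedom, and $y_j$ is standard Gaussian in that span. It follows that
\[
\E\big[\|z/\sqrt n-\psi\|^2\ \big|\ \text{replay}\big]=\sum_jt_j^2\Big(\E(r_j/\sqrt n-1)^2+\frac{k_j}n\Big)=O(J/n).
\]
So $\|z/\sqrt n-\psi\|\le\sqrt\tau/2$ with conditional probability at least $1/2$. Since $\|\Delta\|\le2$ and $9\sqrt\tau=\sqrt\lambda/2$,
\[
\Pr\big(E(U')\cap E(U'')\big)\le2\Pr\big(\|\Delta z\|\le\tfrac12\sqrt{\lambda n}\big).
\]
The function $\|\Delta z\|$ is $2$-Lipschitz, and its mean is at least $\sqrt{\lambda n-4}$. Now (F2) gives~(\ref{eq:pair}).

Let $N=\lceil2e^{\lambda n/100}\rceil$. Suppose $N$ predicted matrices had pairwise squared distances above $\lambda n$. The union of their events would have probability at least $Ne^{-\lambda n/100}-N^2e^{-\lambda n/40}>1$. So the predicted matrices are covered by $N$ Frobenius balls of radius $\sqrt{\lambda n}$. By Lemma~\ref{lem:ball} with parameter $\lambda/2$, a fixed record predicts the true $U$ with probability at most $N2^{-4n^2}$. Hence, except with probability $2^{-n^2}$, no record predicts $U$.

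Fix such a $U$. The first part of the actual record is now determined, and the current seeds are still independent Gaussians. A union bound over the second part shows that~(\ref{eq:wit}) occurs with probability at most $e^{-\lambda n/200+o(n)}$. Summing over the $R$ phases finishes the proof.
\end{proof}

\begin{lemma}\label{lem:rest}
Let $V=V_0+V_1$, where $V_0$ is a fixed partial isometry of rank at most $n/2$, and $V_1$ is a uniform isometry from $\ker V_0$ onto $\ker V_0^T$, extended by zero. For fixed orthogonal $U$, a fixed unit vector $w$ and $1\le k\le n/2$,
\[
\E\big|w^T\big((VU)^k-(V_0U)^k\big)e_1\big|\le k\sqrt{2k/n}.
\]
\end{lemma}
\begin{proof}
We have $(VU)^k-(V_0U)^k=\sum_{j<k}(V_0U)^jV_1U(VU)^{k-1-j}$. The vectors $V_1U(VU)^ie_1$ with $i<k$ are obtained by $k$ adaptive products with $V_1$. After orthogonalizing these products, and padding them if they are dependent, their answers span a uniform $k$-dimensional subspace of $\ker V_0^T$. Each of the vectors lies in this subspace and has norm at most $1$. The projection of the fixed vector $((V_0U)^j)^Tw$ onto the subspace has expected norm at most $\sqrt{2k/n}$. Summing over $j$ gives the claim.
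\end{proof}

\section{Proof of Theorem~\ref{thm:strong}}
\begin{proof}
Put $w_k=(VU)^ke_1$, $H=\lfloor n^{\theta/20}\rfloor$ and $\delta=n^{-\theta/4}$. All statements below hold together with probability $1-o(1)$.

\emph{The output is nearly orthogonal to $w_k$ for large $k$.} The matrix $M-M_-$ is triangular in the order $\prec$. Write it as $M_0+M_1$, where $M_0$ is its block diagonal over the groups. By Lemmas~\ref{lem:tri} and~\ref{lem:diag}, $\|M_0\|\le1-\tau/2$ and $\|M_1\|\le3$. There are at most $2R$ groups, so any product of $M_0$'s and $M_1$'s with at least $2R$ factors $M_1$ vanishes. Hence
\[
\|(M-M_-)^k\|\le\sum_{j<2R}\binom kj3^j(1-\tau/2)^{k-j}\le(12/\tau)^{2R}(1-\tau/4)^k .
\]
For $k\le H$ we also have $\|M^k-(M-M_-)^k\|\le2k\|M_-\|=o(\delta)$.

Let $V_0=\Psi\Phi^T$. Since $e_1$ lies in the range of $\Psi$, we have $(V_0U)^ke_1=\Psi M^k\Psi^Te_1$. Apply Lemma~\ref{lem:rest} conditionally on $U$ and the run. The sum of its bounds over $k\le H$ is $O(H^{5/2}n^{-1/2})=o(\delta)$. Markov's inequality gives
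\begin{align}\label{eq:deep}
|\ip{\hat\xi}{w_k}|\le\|\hat\xi\|\big((12/\tau)^{2R}(1-\tau/4)^k+\delta\big)\qquad(k\le H).
\end{align}
The same lemma with $V_0=0$ gives $|\ip{w_j}{w_k}|\le\delta$ whenever $0<|j-k|\le H$.

\emph{The solution has weight on these vectors.} Let $k_0=\lfloor\frac K4\ln(1/\varepsilon)\rfloor$ and $w=\sum_{k=k_0}^{k_0+K-1}w_k$. Then
\[
K\le k_0\le H/2-K,\qquad \sigma^{k_0}\ge e^{-2k_0/K}\ge\sqrt\varepsilon,\qquad K^2\delta=o(\sqrt\varepsilon).
\]
The terms of $\xi_*=\sum_k\sigma^kw_k$ with $k>H$ have total norm at most $Ke^{-H/K}$, which is smaller than any power of $1/n$. Near-orthogonality of the remaining terms gives
\[
\|w\|^2\le2K,\qquad\|\xi_*\|^2\le2K,\qquad\ip{\xi_*}{w}\ge(1-e^{-1}-o(1))K\sigma^{k_0}\ge0.6K\sigma^{k_0}.
\]

\emph{Conclusion.} Since $\sqrt{n\kappa}=2nK$, the assumption on $T$ gives $R=O(ck_0)+1$. Choose $c$ small and $K_0$ large, so that
\[
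(160/\tau)(12/\tau)^{2R}\le e^{\tau k_0/8},\qquad\tau/8\ge2/K .
\]
Suppose $\|\hat x-x_*\|\le\varepsilon\|x_*\|$. As $\|x_*\|\le2\sqrt K$, this implies $\|\hat\xi-\xi_*\|\le2\varepsilon\sqrt K$ and $\|\hat\xi\|\le2\sqrt K$. Summing~(\ref{eq:deep}) over the terms of $w$,
\[
|\ip{\hat\xi}{w}|\le2\sqrt K\Big(\frac4\tau(12/\tau)^{2R}e^{-\tau k_0/4}+K\delta\Big)\le0.1K\sigma^{k_0}.
\]
Consequently
\[
\|\hat\xi-\xi_*\|\ge\frac{0.5K\sqrt\varepsilon}{\sqrt{2K}}>2\varepsilon\sqrt K,
\]
because $\varepsilon\le1/100$. This contradiction proves the theorem.
\end{proof}

\end{document}
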